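\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\trel}{\tau_{\mathrm{rel}}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}

\title{Slow Mixing of Metropolis-Hastings in Unimodal Labyrinths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johndrow and Smith gave convergence bounds for random-walk Metropolis when the target is unimodal along every line. We find the best possible bounds when the superlevel sets of the target are instead connected at the scale of the step size $\eps$. Fix a dimension $d\ge2$ and an isotropic unimodal proposal, and consider targets supported in a ball of radius $N\eps$. If the proposal has exponential tails, the worst-case mixing and relaxation times have order $N^{2d}$, the square of the volume. This order is attained by densities with a single local maximum and an arbitrarily small fixed log-Lipschitz constant. For Student proposals with $\alpha$ degrees of freedom we find the exact order for every $\alpha>0$. When $d\ge3$ it is $N^{d+\alpha/2}$, $N^{2d}(\log N)^{-2d/3}$ or $N^{2d}$, according as $\alpha$ is below, at or above $2d$. Among regularly varying proposals, an integral test slightly stronger than finiteness of the moment of order $2d$ decides whether the order $N^{2d}$ occurs.
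\end{abstract}

\noindent\textbf{Keywords:} Metropolis-Hastings, mixing time, spectral gap, heavy-tailed proposals, space-filling curves.

\section{Introduction}

Users of the Metropolis-Hastings algorithm expect trouble from multiple modes, and they expect rapid convergence when there is only one. Johndrow and Smith \cite{JS} turned the second expectation into a quantitative statement. Their main theorem concerns a unimodal density $p$ on the line, restricted to within distance $L$ of its mode $m$, and nearly constant within two step sizes of $m$. Their path argument is written in $\R^d$. For a fixed proposal with step size $\eps$ and exponential tails, it bounds the relaxation time by a constant multiple of
\begin{equation}\label{EqJS}
N^3\,L^dp(m),\qquad N=L/\eps,
\end{equation}
provided that $p$ is unimodal along every line \cite[Inequality (9)]{JS}.

That hypothesis says that the superlevel sets of $p$ are convex. On the line, convex sets and connected sets are the same. In higher dimensions a density with one mode need only have connected superlevel sets, as with the familiar banana-shaped targets. This paper asks how far bounds like \eqref{EqJS} extend to such targets, and how much can be gained by dropping the tail condition on the proposal. We give matching upper and lower bounds in each fixed dimension $d\ge2$, for targets whose superlevel sets are connected at scale $\eps$ (see Definition \ref{DefUni} and Theorem \ref{ThmMain}).

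For every proposal allowed in \cite{JS}, the worst case is of order $N^{2d}$. The slow target has one local maximum, is nearly constant on every ball of radius $2\eps$ in its support, and satisfies $L^dp(m)=O(1)$. Thus \eqref{EqJS} fails for this class, already in the plane. Heavier proposal tails do help, and they begin to help at the moment of order $2d$, long before the variance becomes infinite. For example, in three dimensions the worst case is $N^6$ for a Gaussian proposal and $N^5$ for a Student proposal with four degrees of freedom.

The slow targets consist of a plateau and a peak joined by a long corridor. The corridor follows a Hilbert curve, and the walls between its strands have widths matched to the tail of the proposal. For the upper bounds, we reduce the mixing time to effective resistances of connected subsets of a lattice box. Near the threshold, the main step is a multiscale isoperimetric argument which shows that no arrangement of walls does better than ours by more than a constant factor.

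\subsection{Related Work}

The closest work is \cite{JS}. On a discrete interval, a unique local maximum gives a relaxation time that is at most quadratic in the length \cite[Proposition 6.3]{DSC}. Multidimensional examples, including targets that decay exponentially along rays, are treated in \cite{SCU}. The bounds of \cite{ALPW,LT} track the dimension, but take log-concavity or an isoperimetric-type inequality as an input. Our general upper bound $N^{2d}$ is what one expects from the path method of Holley and Stroock \cite{HS} and the quadratic bound for hitting times on graphs of bounded degree \cite{LPW}. Our contribution is to show when it is attained, and to find the sharp order for heavier tails.

Proposals of infinite variance can improve convergence rates for heavy-tailed targets \cite{JR}. For long-range walks on a fixed fractal-like graph, with jumps measured in the graph distance, the critical tail index is the walk dimension \cite{MSC}. Here jumps are Euclidean and the geometry is chosen adversarially. Resistance estimates for long-range walks on lattices and point processes appear in \cite{CFG}; the one-dimensional estimates \eqref{EqLine} below are of that standard type.

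Unimodal landscapes with very long ascending paths are known in evolutionary computation \cite{HGD}. Opening gaps in a space-filling curve to obtain an arc of positive volume goes back to Osgood \cite{Osg}. Lemma \ref{LemPack} uses Whitney's decomposition \cite{Whi}, and its counting step is in the spirit of the lower bounds of Mitchison and Durbin for numberings of a square array \cite{MD}.

\section{Notation and Standing Assumptions}

Let $\P$ be a Markov kernel on $\Theta\subset\R^d$ that is reversible for a probability measure $\mu$. Its Dirichlet form is $\cE(f)=\langle f,(I-\P)f\rangle_{L^2(\mu)}$. Its relaxation time $\trel$ is the inverse of its absolute spectral gap, and its mixing time is
\[
\tau=\min\Big\{t\ge1:\sup_{x\in\Theta}\|\delta_x\P^t-\mu\|_{\TV}<1/4\Big\}.
\]
For nonconstant $f\in L^2(\mu)$ we have the standard inequalities
\begin{equation}\label{EqRelMix}
\Var_\mu(f)/\cE(f)\le\trel\le2\tau .
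\end{equation}
The second holds because $\|\P^{k\tau}g\|_\infty\le2^{1-k}\|g\|_\infty$ for bounded $g$ of mean zero, so that $\P$ has spectral radius at most $2^{-1/\tau}$ on functions of mean zero.

Write $B_r(x)$ for the closed Euclidean ball. We use the following notion of unimodality.

\begin{definition}\label{DefUni}
A probability density $p$ on $\R^d$ is \emph{$\eps$-unimodal} with mode $m$ if $p(m)=\max p$ and the following holds. For each $x$ with $p(x)>0$ there is a continuous path $\gamma:[0,1]\to\R^d$ with $x\in B_{2\eps}(\gamma(0))$, $\gamma(1)=m$, and
\[
p\ge\tfrac{15}{16}\,p(x)\quad\text{on }B_{2\eps}(\gamma(s))\text{ for all }s\in[0,1].
\]
\end{definition}

In words, a ball can slide from $x$ to the mode without meeting a density much lower than $p(x)$. The case $x=m$ is the flatness condition of \cite{JS}, and on the line their hypotheses imply $\eps$-unimodality. For $d\ge2$ neither notion contains the other, because convex sets can have sharp corners. Some thickness condition is needed to exclude arbitrarily narrow necks. Our slow examples will have a stronger property.

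\begin{definition}\label{DefReg}
Let $0<\kappa\le1/64$. A density $p$ is \emph{$\kappa$-regular} on $B_L(m)$ if $\{p>0\}=B_L(m)$, the function $\log p$ is $(\kappa/\eps)$-Lipschitz there, and each $x\ne m$ in the ball is joined to $m$ by a path on which $p>p(x)$ except at the starting point.
\end{definition}

Such a density has connected superlevel sets, and $m$ is its only local maximum in $B_L(m)$. It is $\eps$-unimodal when $L\ge2\eps$. Indeed, project the path onto $B_{L-2\eps}(m)$. The balls in Definition \ref{DefUni} then stay in $B_L(m)$ and within $4\eps$ of the original path, and $e^{-4\kappa}\ge15/16$.

\begin{assumption}\label{Ass}
The dimension satisfies $d\ge2$, and $\P$ is the Metropolis-Hastings kernel on $\Theta=\{p>0\}$ for a proposal and a target density $p$ of the following form.
\begin{enumerate}
\item The proposal density is $\eps^{-d}q(\|x-y\|/\eps)$, where $q:[0,\infty)\to[0,\infty)$ is nonincreasing and $q(1)>0$.
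\item The density $p$ is $\eps$-unimodal with mode $m$, and $\Theta\subset B_L(m)$.
\end{enumerate}
\end{assumption}

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Here and below, $c$ and $C$ are positive constants that depend only on $d$, $q$ and $\kappa$. We always take $N=L/\eps$ larger than such a constant. The tail of the proposal enters through
\[
\Lambda(N)=\int_0^N\big(r^dq(r)\big)^{1/(2d)}\,dr,\qquad \lambda(r)=\big(r^{3d}q(r)\big)^{1/(2d)} .
\]
Call the numbers $1,2,4,\dots$ \emph{dyadic}. Monotonicity and integrability of the proposal density give
\begin{equation}\label{EqLam}
r^dq(r)\lesssim1,\qquad 1\lesssim\Lambda(N)\lesssim N,\qquad \Lambda(N)\asymp\sum_{s\le N\text{ dyadic}}\lambda(s).
\end{equation}

A positive function $\chi$ is \emph{regularly varying} with index $\sigma$ if $\chi(tr)/\chi(r)\to t^\sigma$ as $r\to\infty$, for every $t>0$. We use three standard consequences for dyadic $s$ and $\ell$ \cite[Chapter 1]{BGT}. First, $\chi(s)=s^{\sigma+o(1)}$. Second, $\sum_{s\ge\ell}\chi(s)\lesssim\chi(\ell)$ if $\sigma<0$. Third, $\sum_{s\le\ell}\chi(s)\lesssim\chi(\ell)$ if $\sigma>0$.

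\section{Main Result}

\begin{theorem}\label{ThmMain}
Fix $d$ and $q$ as in Assumption \ref{Ass}. Let $T(N)$ be either the supremum of $\tau$ or the supremum of $\trel$ over all targets satisfying that assumption with $L/\eps=N$.
\begin{enumerate}
\item We always have $T(N)\lesssim N^{2d}$. If $\Lambda(\infty)<\infty$, then
\begin{equation}\label{EqLight}
T(N)\asymp N^{2d}.
\end{equation}
If $q$ is regularly varying and $\Lambda(\infty)=\infty$, then $T(N)=o(N^{2d})$.
\item If $q$ is regularly varying with index $-(d+\alpha)$, where $\alpha>0$ and $d+\alpha>3$, then
\begin{equation}\label{EqHeavy}
T(N)\asymp\min\bigg\{\Big(\frac{N^d}{q(N)}\Big)^{1/2},\ \frac{N^{2d}}{\Lambda(N)^{2d/3}}\bigg\}.
\end{equation}
\item If $d=2$ and $q(r)\asymp(1+r)^{-2-\alpha}$, then $T(N)\asymp N^{2+\alpha^2/(1+\alpha)}$ for $0<\alpha<1$, and $T(N)\asymp N^{5/2}(\log N)^{-1/2}$ for $\alpha=1$.
\end{enumerate}
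For each fixed $\kappa\in(0,1/64]$, all of the lower bounds are attained by $\kappa$-regular targets. In \eqref{EqLight} these targets can also be chosen with $L^dp(m)\lesssim1$.
\end{theorem}

For the multivariate Student proposal with $\alpha$ degrees of freedom, the theorem covers every case:
\[
T(N)\asymp
\begin{cases}
N^{2d}, & \alpha>2d,\\
N^{2d}(\log N)^{-2d/3}, & \alpha=2d,\\
N^{d+\alpha/2}, & \alpha<2d,\ d+\alpha>3,\\
N^{5/2}(\log N)^{-1/2}, & d=2,\ \alpha=1,\\
N^{2+\alpha^2/(1+\alpha)}, & d=2,\ \alpha<1.
\end{cases}
\]

The condition $\Lambda(\infty)<\infty$ holds whenever the proposal has a finite moment of some order greater than $2d$. The moment of order $2d$ is not enough. It is finite when $q(r)\sim Cr^{-3d}(\log r)^{-2d}$, and yet \eqref{EqHeavy} then gives $T(N)\asymp N^{2d}(\log\log N)^{-2d/3}$.

The lower bounds use only an upper bound on the Dirichlet form. They therefore apply to every $\mu$-reversible kernel whose moves away from the current point have density at most $C\eps^{-d}q(\|x-y\|/\eps)$. In particular, the lower bound $N^{2d}$ holds for the Metropolis-adjusted Langevin algorithm with noise variance $\eps^2$, since $\|\nabla\log p\|\le\kappa/\eps$ almost everywhere in $\Theta$.

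\section{Proofs}

The proof has six lemmas. The first three build slow targets, and the last three show that there are no slower ones. By rescaling we take $\eps=1$ and $L=N$, so that
\[
\cE(f)=\frac12\iint\big(p(x)\wedge p(y)\big)\,q(\|x-y\|)\,(f(x)-f(y))^2\,dx\,dy .
\]
Subsets of $\Z^d$ are called connected if they are connected in the nearest-neighbor graph. For a finite set $A\subset\Z^d$ and a weight function $w$, put
\[
\cE^w_A(f)=\sum_{u,v\in A}w(\|u-v\|)\,(f(u)-f(v))^2 .
\]
A \emph{dyadic cube} of side $s$ is a set $sz+\{0,\dots,s-1\}^d$ with $z\in\Z^d$ and $s$ dyadic.

\subsection{Slow Mixing: From Corridors to Unimodal Targets}

The first lemma turns any connected lattice set into a $\kappa$-regular target. The density decays exponentially away from the set, and the only cost of these soft walls is to replace $q$ by
\[
w(r)=q(r/2)+e^{-\kappa r/8}.
\]
We keep this choice of $w$ from now on.

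\begin{lemma}\label{LemSoft}
Let $m\in\Z^d$, $h\ge0$ and $A_0=\Z^d\cap B_{h+\sqrt d}(m)$. Let $A\subset\Z^d\cap B_{N-1}(m)$ be a connected set containing $A_0$. Let $f:A\to[0,1]$ be nonconstant and equal to $1$ on $A_0$. Then there is a $\kappa$-regular target on $B_N(m)$ with $p(m)\lesssim e^{\kappa h}/|A|$ and
\[
\trel\gtrsim\frac{\min\{|f^{-1}(0)|,\ e^{\kappa h}+|f^{-1}(1)|\}}{\cE^w_A(f)} .
\]
\end{lemma}

\begin{proof}
Let $F$ be the union of the unit segments joining neighbors in $A$, and let $d_F$ be the path distance in $F$. Put $\phi(m)=\kappa h$, and $\phi(z)=-d_F(z,m)/\max_Fd_F(\cdot,m)$ for the other $z\in F$. Let $p$ be proportional on $B_N(m)$ to
\[
\tilde p(x)=\exp\Big(\max_{z\in F}\big[\phi(z)-\kappa\|x-z\|\big]\Big).
\]
The maximum is attained because $\phi$ is upper semicontinuous, and $\log\tilde p$ is $\kappa$-Lipschitz. From $x\ne m$, go straight to a maximizer $z$ and then follow a shortest path in $F$ to $m$. We have $\tilde p>\tilde p(x)$ along this route after its starting point, so $p$ is $\kappa$-regular.

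Let $\pi(x)$ be a nearest point of $A$ to $x$, with ties broken by a fixed ordering. On the open ball of radius $1/2$ about $u\in A$ we have $\pi=u$ and $\tilde p\gtrsim1$. When $u=m$ we have $\tilde p\gtrsim e^{\kappa h}$ there. Since $\tilde p(m)=e^{\kappa h}$, this gives the bound on $p(m)$. It also gives
\begin{equation}\label{EqVar}
\min_{\xi\in\R}\int_{B_N(m)}(f\circ\pi-\xi)^2\,\tilde p\ \gtrsim\ \min\{|f^{-1}(0)|,\ e^{\kappa h}+|f^{-1}(1)|\}.
\end{equation}

Every point of $F\cup B_h(m)$ is within $\sqrt d$ of $A$, so $\tilde p(x)\wedge1\lesssim e^{-\kappa\|x-\pi(x)\|}$. Moreover, $\tilde p>1$ only inside $B_h(m)$, where $f\circ\pi=1$. Thus $\tilde p(x)\wedge\tilde p(y)\le1$ whenever $f(\pi(x))\ne f(\pi(y))$. The Dirichlet form of $f\circ\pi$, computed with $\tilde p$ in place of $p$, is therefore at most a constant times
\[
\sum_{u,v\in A}(f(u)-f(v))^2\iint\big(e^{-\kappa\|x-u\|}\wedge e^{-\kappa\|y-v\|}\big)\,q(\|x-y\|)\,dx\,dy .
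\]
Let $r=\|u-v\|$. Bounding the minimum by the geometric mean, the region $\|x-y\|\ge r/2$ contributes at most $Cq(r/2)$ to the integral. Elsewhere $\|x-u\|\ge r/4$ or $\|y-v\|\ge r/4$. Integrating out the other variable first, this region contributes at most $Ce^{-\kappa r/8}$. So the sum is at most $C\cE^w_A(f)$, and the lemma follows from \eqref{EqRelMix} and \eqref{EqVar}.
\end{proof}

The next lemma is the main construction, a corridor of length about $J$. The three terms in its conclusion correspond to walking along the corridor, jumping over its walls, and jumping into it from the plateau.

\begin{lemma}\label{LemLab}
Suppose that $\int_0^\infty r^2q(r)\,dr<\infty$ and $N/10\le J\le N^d$. There is a $\kappa$-regular target on a ball of radius $N$ with
\[
\frac{N^d}{\trel}\lesssim\frac1J+\frac{J^2\Lambda(N)^{2d}}{N^{3d}}+JN^dw(cN).
\]
If $J=N^d$, the target can be chosen with $p(m)\lesssim N^{-d}$.
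\end{lemma}

\begin{proof}
\emph{The corridor.} Choose an integer $a$ with $1\le a\le N/(48\sqrt d)$ such that $\rho=a^{1-d}$ satisfies $\rho N^d\asymp J$. Take $a=1$ if $J=N^d$. Let $K\ge2$ be the largest integer with $12\sqrt d\,a2^K\le N$, so that $2^K\asymp N/a$. In this proof $r$ ranges over the dyadic numbers up to $N$. Put
\[
\psi(r)=\big(r^dw(r)\big)^{1/(2d)},\qquad\theta=\frac1a\sum_rr\psi(r)\lesssim\frac{\Lambda(N)}a .
\]
For $0\le k<K$ define the integer widths
\begin{equation}\label{EqWidth}
b_k=a+a2^K\1_{k=K-1}+4\sum_{r\,:\,2^k\psi(r)>\theta}r .
\end{equation}
Exchanging the order of summation gives
\[
\sum_k2^{-k}b_k\le2a+2a+\frac8\theta\sum_rr\psi(r)=12a .
\]
Let $\varphi(0)=0$. For $1\le i<2^K$ let $\varphi(i)=\varphi(i-1)+b_k$, where $2^k$ is the largest power of two dividing $i$. For this $i$ and each coordinate $l$, call the open slab $\{x:\varphi(i-1)<x_l<\varphi(i)\}$ a \emph{wall of level $k$}. There are $d2^{K-k-1}$ walls of level $k$, and $\varphi(2^K-1)\le6a2^K\le N/(2\sqrt d)$.

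We use the $d$-dimensional Hilbert ordering \cite{Butz,AN}. This is an enumeration $z_0,z_1,\dots$ of $\{0,\dots,2^K-1\}^d$ in which consecutive points are neighbors and the points of every dyadic subcube appear consecutively. Apply $\varphi$ to each coordinate of $z_i$ to obtain the \emph{node} $y_i$. Call the segments $[y_i,y_{i+1}]$ \emph{links}, and let $\Gamma$ be the set of lattice points on the links. It is connected and has diameter at most $N/2$.

The links are distinct edges of a rectangular grid whose spacings are at least $a$. Consequently,
\begin{equation}\label{EqCount}
|\Gamma\cap U|\lesssim\rho\operatorname{vol}(U)\quad\text{for every axis-parallel box $U$ with all sides at least $a$.}
\end{equation}
In particular $|\Gamma|\lesssim J$. Define $t:\Gamma\to\R$ by $t(y_i)=i$ and linear interpolation along links.

\emph{The energy of $t$.} Assign each $u\in\Gamma$ to a nearest endpoint $y_{i(u)}$ of a link containing it. Call a pair $u,v$ \emph{local} if $i(u)=i(v)$ or if some link contains both points. For a local pair, $|t(u)-t(v)|\le\sqrt2\,\|u-v\|/a$. Each $u$ has at most $Cr$ local partners within distance $2r$. So the local pairs contribute at most
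\begin{equation}\label{EqLocal}
C|\Gamma|\,a^{-2}\sum_rr^3w(r)\lesssim\rho N^da^{-2}
\end{equation}
to $\cE^w_\Gamma(t)$.

For any other pair, let $k$ be the largest integer such that $z_{i(u)}$ and $z_{i(v)}$ lie in different dyadic cubes of side $2^k$. These two cubes have the same parent, so $|t(u)-t(v)|\le2^{(k+1)d}$.

We claim that some wall of level $k$ separates $y_{i(u)}$ from $y_{i(v)}$ and does not contain both $u$ and $v$. Suppose first that the two cubes share a face. If $u$ and $v$ were both inside the wall between them, each would lie on a link joining the two cubes. There is at most one such link, because each cube is visited consecutively, and so the pair would be local. If the cubes do not share a face, they are separated by two walls of level $k$ with different normals. No point of $\Gamma$ is inside both, which proves the claim.

Each of $u,v$ is at most halfway through this wall from the side of its own node. Hence the segment $[u,v]$ meets the wall, and $\|u-v\|\ge b_k/2$. If $r\le\|u-v\|<2r$, it follows that $a\le b_k<4r$, and then \eqref{EqWidth} forces $2^k\le\theta/\psi(r)$. For such $r$ and $k$, \eqref{EqCount} shows that at most $C2^{K-k}\rho rN^{d-1}$ points of $\Gamma$ are within $2r$ of a wall of level $k$. Each of them has at most $C\rho r^d$ points of $\Gamma$ within distance $2r$. The contribution of the nonlocal pairs is thus at most a constant times
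\begin{align*}
\sum_r\ \sum_{k\,:\,2^k\le\theta/\psi(r)}2^{2kd}\,2^{K-k}\rho^2N^{d-1}\,r\,\psi(r)^{2d}
&\lesssim2^K\rho^2N^{d-1}\theta^{2d-1}\sum_rr\psi(r)\\
&\lesssim\rho^2N^d\big(\Lambda(N)/a\big)^{2d}.
\end{align*}
Let $n_0=2^{(K-1)d}\asymp(N/a)^d$ and $f=\min\{1,(t-n_0)_+/n_0\}$. Adding \eqref{EqLocal} and dividing by $n_0^2$ gives
\begin{equation}\label{EqGamma}
\cE^w_\Gamma(f)\lesssim\frac1{\rho N^d}+\frac{\rho^2\Lambda(N)^{2d}}{N^d}\asymp\frac1J+\frac{J^2\Lambda(N)^{2d}}{N^{3d}} .
\end{equation}

\emph{The plateau and the peak.} The walls of level $K-1$ have width at least $a2^K\asymp N$. They divide the nodes into $2^d\ge4$ blocks of $n_0$ consecutive nodes. Let $W$ be the set of lattice points in the convex hull of the first block, so that $|W|\asymp N^d$. Let $m$ be the last node.

A link with neither endpoint in a given block is separated from that block by a wall of level $K-1$. Therefore the points of $\Gamma$ with $f\ne0$ are at distance at least $a2^K$ from $W$, and those with $f\ne1$ are at distance at least $a2^K$ from $m$.

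Take $h=d\kappa^{-1}\log N$ and $A=\Gamma\cup W\cup A_0$, with $A_0$ as in Lemma \ref{LemSoft}. By the previous paragraph, we can extend $f$ consistently by $0$ on $W$ and by $1$ on $A_0$. Consider the pairs in $A$ that have different values of $f$ and are not contained in $\Gamma$. There are at most $CJN^d$ of them, and each is at distance at least $cN$. They add at most $CJN^dw(cN)$ to \eqref{EqGamma}. Since $e^{\kappa h}=N^d$, Lemma \ref{LemSoft} gives the result.

If $J=N^d$, then $|f^{-1}(1)|\ge n_0\asymp N^d$. We may then take $h=0$ instead, which gives $p(m)\lesssim N^{-d}$.
\end{proof}

For very heavy tails the best value of $J$ is less than $N$, and a straight corridor suffices.

\begin{lemma}\label{LemStraight}
For each integer $J$ with $(\log N)^{d+1}\le J\le N/10$, there is a $\kappa$-regular target on a ball of radius $N$ with
\[
\frac{N^d}{\trel}\lesssim\frac1J\sum_{j=1}^\infty(j\wedge J)^2w(j)+JN^dw(cN).
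\]
\end{lemma}

\begin{proof}
Take $m=0$, $h=d\kappa^{-1}\log N$ and $A=\Gamma\cup W\cup A_0$, where
\[
\Gamma=\{ie_1:0\le i\le\lceil N/2\rceil\},\qquad W=\Z^d\cap B_{N/4}(\lceil N/2\rceil e_1).
\]
Set $f(ie_1)=\min\{1,(2-i/J)_+\}$, with $f=1$ on $A_0$ and $f=0$ on $W$. Pairs in $\Gamma$ at distance $j$ contribute at most $4J(1\wedge j/J)^2w(j)$ to $\cE^w_A(f)$. Since $|A_0|\le J$ and $\lceil h+\sqrt d\,\rceil\le J/2$, pairs between $A_0$ and $\Gamma$ contribute at most $2J\sum_{j\ge J/2}w(j)$. Finally, $f\ne0$ at no more than $3J$ points, all at distance at least $cN$ from $W$. Now apply Lemma \ref{LemSoft}.
\end{proof}

\subsection{Mixing: From Resistances to Mixing Times}

We turn to the upper bounds. Let $\cR_n(k)$ be the least number $R\ge1$ such that
\[
\big(\max_Af-\min_Af\big)^2\le R\,\cE^q_A(f)
\]
for every connected $A\subset\{0,\dots,n-1\}^d$ with $|A|\ge k$ and every $f:A\to\R$. The next lemma bounds the mixing time by a sum of these resistances, with no logarithmic loss. The idea is to split the chain at the mode, as in Nummelin \cite{Num}, and to bound the time spent near each small cell before regeneration.

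\begin{lemma}\label{LemMix}
Under Assumption \ref{Ass}, let $n$ be the least dyadic number exceeding $8\sqrt d\,N$. Then
\[
\tau\lesssim\sum_{k=1}^{n^d}\cR_n(k).
\]
\end{lemma}

\begin{proof}
\emph{Cells.} Tile $\R^d$ by a grid of closed cubes of diameter $1/4$, called cells, one of which, $D_*$, is centered at $m$. A \emph{string} is a sequence of cells in which consecutive cells share a face. Let $\beta(D)$ be the maximum, over strings from $D$ to $D_*$, of the infimum of $p$ on the string.

The cells with $\beta>0$ lie in $B_N(m)$, so they can be labelled by their grid positions in $\{0,\dots,n-1\}^d$. Points in cells with distinct labels $u,v$ are at distance at most $\|u-v\|$. List these cells as $D_1,D_2,\dots$, so that $\beta_k=\beta(D_k)$ is nonincreasing. The set $A_k$ of cells with $\beta\ge\beta_k$ has at least $k$ elements and contains $D_*$. It is connected, since $\beta\ge\beta(D)$ along an optimal string from $D$. Write $\bar f(D)$ for the Lebesgue mean of $f$ on $D$. Jensen's inequality gives $\beta_k\cE^q_{A_k}(\bar f)\lesssim\cE(f)$, and hence
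\begin{equation}\label{EqCell}
\beta_k\big(\bar f(D_k)-\bar f(D_*)\big)^2\lesssim\cR_n(k)\,\cE(f).
\end{equation}

Given $x\in\Theta$, take $\gamma$ from Definition \ref{DefUni} and prepend the segment from $x'=x+(\gamma(0)-x)/4$ to $\gamma(0)$. We have $p\ge\frac{15}{16}p(x)$ on every cell meeting the extended path, and these cells include a string from $x'$ to $D_*$. So there is a $k$ with $D_k\subset B_1(x)$ and $\beta_k\ge\frac{15}{16}p(x)$. Let $S_k$ be the set of $x\in\Theta$ for which $k$ is the least such index. These sets form a measurable partition of $\Theta$, and
\begin{equation}\label{EqMinor}
\mu(S_k)\lesssim\beta_k,\qquad\P(x,\cdot)\ge c\,\mathrm{Unif}(D_k)\quad\text{for }x\in S_k .
\end{equation}

\emph{Regeneration.} Let $\nu$ be $\mu$ conditioned on $D_*$. Since $\frac{15}{16}p(m)\le p\le p(m)$ on $D_*$, there is a constant $b>0$ with $\P(x,\cdot)\ge2b\nu$ for $x\in D_*$. The sub-Markov kernel
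\[
\P_0(x,\cdot)=\P(x,\cdot)-b\1_{D_*}(x)\,\nu
\]
is self-adjoint on $L^2(\mu)$ and satisfies $\P_0\ge\P/2$. Its form is
\[
\cE_0(f)=\langle f,(I-\P_0)f\rangle=\cE(f)+b\mu(D_*)(\nu f)^2 .
\]
As $\cE(f)\gtrsim\mu(D_*)\Var_\nu(f)$, we have $\cE_0(f)\gtrsim\int_{D_*}f^2d\mu\gtrsim p(m)\bar f(D_*)^2$. Combined with \eqref{EqCell}, this gives
\begin{equation}\label{EqKilled}
\beta_k\bar f(D_k)^2\lesssim\cR_n(k)\,\cE_0(f).
\end{equation}

Fix $k$ and $z\in[1/2,1)$. Let $g=\sum_{t\ge0}z^t\P_0^t\1_{S_k}$ and $M=\sup_\Theta g<\infty$. Then $g=\1_{S_k}+z\P_0g$. Off $S_k$ we have $g\le zM$. On $S_k$, \eqref{EqMinor} gives $g\le1+c\bar g(D_k)+(1-c)M$. It follows that $M\le C+\bar g(D_k)$. Also
\[
z\cE_0(g)\le\langle g,(I-z\P_0)g\rangle=\langle g,\1_{S_k}\rangle\lesssim M\beta_k ,
\]
so \eqref{EqKilled} gives $\bar g(D_k)^2\lesssim\cR_n(k)M$. Therefore $M\lesssim\cR_n(k)$. Summing over $k$ and letting $z\uparrow1$, we obtain
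\begin{equation}\label{EqRegen}
T_0:=\sup_{x\in\Theta}\sum_{t\ge0}\P_0^t1(x)\lesssim\sum_{k=1}^{n^d}\cR_n(k).
\end{equation}
The operator $(I-z\P_0)^{-1}$ has norm at most $T_0$ on $L^\infty(\mu)$. The same holds on $L^1(\mu)$ by symmetry, and hence on $L^2(\mu)$. Letting $z\uparrow1$ gives $\|f\|_2^2\le T_0\cE_0(f)$. Applied to $f-\nu f$, this yields
\begin{equation}\label{EqAnchor}
(\nu f-\mu f)^2\le T_0\,\cE(f).
\end{equation}

\emph{Mixing after regeneration.} For any three points $x,y,y'$,
\[
4f(x)^2\le3\big[(f(x)+f(y))^2+(f(y)+f(y'))^2+(f(y')+f(x))^2\big].
\]
Multiply by $p(x)$, integrate over $S_k\times D_k\times D_k$, and sum over $k$. By \eqref{EqMinor} and the bound $p\ge\beta_k$ on $D_k$, we get
\[
\|f\|_2^2\lesssim\iint(f(x)+f(y))^2\,\mu(dx)\P(x,dy)=2\langle f,(I+\P)f\rangle .
\]
So the spectrum of $\P$ lies in $[-1+c,1]$. Since $(1-\xi)\xi^{2t}\lesssim1/t$ on this interval, $\cE(\P^tf)\lesssim\|f\|_2^2/t$. Applying \eqref{EqAnchor} to $\P^tf$ with $0\le f\le1$ shows that $\|\nu\P^t-\mu\|_{\TV}^2\lesssim T_0/t$.

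Finally, $\delta_x\P^t$ is the sum of $\delta_x\P_0^t$ and a nonnegative combination of the measures $\nu\P^s$, $0\le s<t$. Hence
\[
\|\delta_x\P^{2t}-\mu\|_{\TV}\le\P_0^t1(x)+\|\nu\P^t-\mu\|_{\TV}\le T_0/t+C\sqrt{T_0/t}.
\]
Thus $\tau\lesssim T_0$, and \eqref{EqRegen} completes the proof.
\end{proof}

\subsection{Resistances of Connected Sets}

Our first resistance bound rests on a tradeoff. A short corridor is easy to walk along, and a long corridor is easy to jump into.

\begin{lemma}\label{LemTwo}
Let $n\ge2$, $k\le n^d$ and $\eta=kq(\sqrt d\,n)$. Then
\[
\cR_n(k)\lesssim\min\{n^d,\eta^{-1/2}\}.
\]
If $d=2$ and $q(r)\asymp(1+r)^{-2-\alpha}$, then also $\cR_n(k)\lesssim\eta^{-\alpha/(1+\alpha)}$ for $0<\alpha<1$, and $\cR_n(k)\lesssim(\eta\log n)^{-1/2}$ for $\alpha=1$.
\end{lemma}

\begin{proof}
All the stated bounds are at least a positive constant, so the requirement $R\ge1$ in the definition of $\cR_n(k)$ is harmless. Let $A$ be as in that definition, and let $f$ have minimum $0$ and maximum $1$ on $A$. Replacing $f$ by $1-f$ if necessary, assume that $f\ge1/2$ at $k/2$ or more points.

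Follow a self-avoiding path $u_0,u_1,\dots$ in $A$ from a minimizer to a maximizer, and stop at the first $u_j$ with $f(u_j)\ge1/4$. Then $1\le j\le n^d$. At each of $u_0,\dots,u_{j-1}$, the value of $f$ differs by at least $1/4$ from its value at $k/2$ or more points. Also $\|u_i-u_l\|\le|i-l|$. Therefore
\begin{equation}\label{EqTrade}
\cE^q_A(f)\gtrsim\mathcal C(j)+j\eta,\qquad\text{where}\quad
\mathcal C(j)=\inf_{g_0=0,\ g_j=1}\ \sum_{i,l=0}^jq(|i-l|)(g_i-g_l)^2 .
\end{equation}
Cauchy--Schwarz gives $\mathcal C(j)\ge q(1)/j$, which proves the first assertion.

For the planar cases we claim that
\begin{equation}\label{EqLine}
\mathcal C(j)\gtrsim j^{-\alpha}\quad(\alpha<1),\qquad\mathcal C(j)\gtrsim\frac{\log(j+1)}j\quad(\alpha=1).
\end{equation}
Let $E$ be the sum in \eqref{EqTrade} for a given $g$. If $\alpha<1$, let $G(r)$ be the mean of $g$ on $\Z\cap[0,r]$. For $1\le r\le j$, Jensen's inequality gives
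\[
(G(r)-G(r/2))^2\lesssim\frac{E}{r^2q(r)}\lesssim r^\alpha E .
\]
Summing the square roots over $r=j,j/2,\dots$ gives $|g_0-G(j)|\lesssim(j^\alpha E)^{1/2}$. By symmetry the same holds for $g_j$, so $E\gtrsim j^{-\alpha}$.

If $\alpha=1$, we may assume that $E\le q(1)/(16\sqrt j)$, since otherwise there is nothing to prove. Then $g$ changes by at most $1/4$ over any $\sqrt j$ or fewer consecutive steps. For an integer $1\le l\le\sqrt j$, it follows that $g$ changes by at least $1/2$ between the first and last points of each residue class modulo $l$. Applying Cauchy--Schwarz in each class gives $\sum_i(g_{i+l}-g_i)^2\ge l^2/(4j)$. Multiplying by $q(l)\asymp l^{-3}$ and summing over $l$ proves \eqref{EqLine}.

For $\alpha<1$ we conclude by using $j^{-\alpha}+j\eta\ge\eta^{\alpha/(1+\alpha)}$. For $\alpha=1$ we have $\eta\lesssim1/n$. If $j\le n^{1/4}$, then $\mathcal C(j)\gtrsim n^{-1/4}\gtrsim(\eta\log n)^{1/2}$. Otherwise $\mathcal C(j)+j\eta\gtrsim(\log n)/j+j\eta\ge(\eta\log n)^{1/2}$.
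\end{proof}

Lemma \ref{LemTwo} misses the factor $\Lambda^{2d/3}$ at the critical index $-3d$, where jumps of all sizes matter. The last lemma recovers it. Roughly, a dense corridor must be divided by walls at every scale, and the walls of all scales compete for the same volume.

\begin{lemma}\label{LemPack}
If $q$ is regularly varying with index $-3d$, then for all dyadic $n$ and all $k$,
\[
\cR_n(k)\lesssim n^d\Lambda(n)^{-2d/3}.
\]
\end{lemma}

\begin{proof}
\emph{Separated labels.} The right side is at least a positive constant, by \eqref{EqLam}. Let $f$ have minimum $0$, maximum $1$ and $q$-energy $E$ on a connected subset of $\{0,\dots,n-1\}^d$. Put $\Delta=2E/q(1)$. Along a self-avoiding path from a minimizer to a maximizer, the increments of $f$ that exceed $\Delta$ in size have total size at most $E/(q(1)\Delta)=1/2$. So at least half of $[0,1]$ is within $\Delta$ of a value of $f$.

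Choose a maximal set $A_1$ of points whose values differ pairwise by at least $\Delta$. Then $|A_1|\ge1/(8\Delta)$, and $g=f/\Delta$ satisfies $\cE^q_{A_1}(g)\le E/\Delta^2\le4q(1)|A_1|$. By Markov's inequality, there is a set $A\subset A_1$ with $|A|\ge|A_1|/2\gtrsim1/E$ such that
\begin{equation}\label{EqLabel}
|g(u)-g(v)|\ge1\ \ (u\ne v\in A),\qquad\sum_{v\in A}q(\|u-v\|)(g(u)-g(v))^2\lesssim1\ \ (u\in A).
\end{equation}
Both properties pass to subsets of $A$. It suffices to prove that
\begin{equation}\label{EqGoal}
\Lambda(n)\lesssim(|A|/n^d)^{-3/(2d)} .
\end{equation}

\emph{Scales with comparable density.} All scales below are dyadic. The \emph{density} of a cube $Q$ is $|A\cap Q|/|Q|$. For $s\le n$, let $\rho_s$ be the largest density of a dyadic cube of side $s$. This is nonincreasing in $s$, and $\rho_n=|A|/n^d$. If a cube of side $s$ contains $j\ge2$ points of $A$, then \eqref{EqLabel} gives $j^3q(\sqrt d\,s)\lesssim1$. This inequality is trivial for $j=1$. Since $q(\sqrt d\,s)\asymp q(s)$, we obtain
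\begin{equation}\label{EqOne}
\lambda(s)\lesssim\rho_s^{-3/(2d)} .
\end{equation}

Group the scales according to the integer $i\ge0$ with $2^{-i-1}<\rho_s\le2^{-i}$. Each nonempty group is an interval $s_0\le s\le s_1$. Writing $\rho=\rho_{s_1}$, we will show that
\begin{equation}\label{EqGroup}
\sum_{s_0\le s\le s_1}\lambda(s)\lesssim\rho^{-3/(2d)} .
\end{equation}
Summing this geometric bound over the groups and using \eqref{EqLam} gives \eqref{EqGoal}.

By \eqref{EqOne} we may assume $s_0<s_1$. Fix a dyadic cube $Q_*$ of side $s_1$ and density $\rho$, and replace $A$ by $A\cap Q_*$, so that $|A|=\rho s_1^d$. From now on a \emph{cube} means a dyadic subcube of $Q_*$ with side at least $s_0$, and a \emph{base cube} is one of side $s_0$. Every cube has density at most $2\rho$.

\emph{Whitney decomposition.} Call a cube \emph{good} if it and all cubes containing it have density at least $\rho/2$. Let $G$ be the union of the good base cubes. The maximal cubes of density less than $\rho/2$ are disjoint, so $|A\cap G|\ge|A|/2$.

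Write $\ell_Q$ for the side of $Q$, and $jQ$ for its concentric dilation by an odd factor $j$. Consider the cubes $Q$ that are base cubes or satisfy $3Q\cap G=\emptyset$, and let $\cW$ consist of the maximal ones. They partition $Q_*$ and include every good base cube. Each $Q\in\cW$ has a parent $Q^+$, and $3Q^+$ meets $G$. So there is a good cube $\hat Q\subset3Q^+\subset7Q$ of side $\ell_Q$. We take $\hat Q=Q$ when $Q$ is a good base cube.

If $Q,Q'\in\cW$ are adjacent, then $\ell_{Q'}\le2\ell_Q$. Otherwise $Q'$ would not be a base cube, and yet $3Q'\supset3Q^+$ would meet $G$. In particular, $\hat Q'\subset17Q$.

Let $g_Q$ be the mean of $g$ on $A\cap\hat Q$, and define
\[
\omega_Q^2=(\rho\ell_Q^d)^{-2}\sum_{u,v\in A\cap17Q}(g(u)-g(v))^2 .
\]
Jensen's inequality has two consequences. First, $|g_Q-g_{Q'}|\lesssim\omega_Q$ for adjacent $Q,Q'\in\cW$. Second, if $Q$ is a good base cube, the mean of $|g-g_Q|$ on $A\cap Q$ is at most $C\omega_Q$.

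A pair $u\ne v$ lies in $17Q$ for boundedly many $Q$ of each side $\ell$, and only when $\ell\ge c\|u-v\|$. By regular variation, $\sum_{\ell\ge c\|u-v\|}q(\ell)\lesssim q(\|u-v\|)$. So \eqref{EqLabel} gives
\begin{equation}\label{EqWhit}
\sum_{Q\in\cW}\rho^2\ell_Q^{2d}\,q(\ell_Q)\,\omega_Q^2\lesssim|A|=\rho s_1^d .
\end{equation}

\emph{Walls at a given scale.} Let $s_0\le R\le s_1$, and suppose that $M=\rho R^d\ge16$. We claim that
\begin{equation}\label{EqIso}
\sum_{Q\in\cW}\ell_Q^{d-1}\Big(\frac{\omega_Q}M\wedge1\Big)\gtrsim\frac{s_1^d}R .
\end{equation}
Consider the ordered pairs $u,v\in A\cap G$ that lie in a common cube of side $R$. Let $\Sigma$ be the sum of $(|g(u)-g(v)|/M)\wedge1$ over these pairs. There are $|A|/M$ cubes of side $R$, so by Cauchy--Schwarz there are at least $|A|M/4$ pairs. For each $u$, at most $M/16+1\le M/8$ points $v$ satisfy $|g(u)-g(v)|<M/32$. Hence
\[
\Sigma\gtrsim|A|M=\rho^2s_1^dR^d .
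\]

For an upper bound, join the base cubes of $u$ and $v$ by a path of base cubes that adjusts the coordinates one after another. Give each base cube the value $g_Q$ of the $Q\in\cW$ containing it, and apply the triangle inequality along the path. A face between two base cubes is crossed by at most $C(R/s_0)^{d+1}$ such paths, and each path serves at most $(2\rho s_0^d)^2$ pairs $u,v$. The value changes only across the boundaries of cubes $Q\in\cW$, and each such boundary has at most $2d(\ell_Q/s_0)^{d-1}$ faces. These changes therefore contribute at most
\[
C\rho^2R^{d+1}\sum_{Q\in\cW}\ell_Q^{d-1}\Big(\frac{\omega_Q}M\wedge1\Big)
\]
to $\Sigma$. It remains to count the differences $g(u)-g_Q$ at the two ends of the paths. Each point has at most $2M$ partners, so a good base cube $Q$ contributes at most $CM\rho s_0^d\,((\omega_Q/M)\wedge1)$. Since $M\rho s_0^d\le\rho^2R^{d+1}s_0^{d-1}$, these terms obey the same bound. Comparing the two bounds on $\Sigma$ proves \eqref{EqIso}.

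\emph{Summing over scales.} Put $H=C_0\rho^{-3/(2d)}$, with $C_0$ a large constant. For $s_0\le s\le s_1$, let $R(s)$ be the power of two in $[Hs/\lambda(s),\,2Hs/\lambda(s))$, and let $M(s)=\rho R(s)^d$. Then
\begin{equation}\label{EqM}
C_0^d\big(\rho s^dq(s)\big)^{-1/2}\le M(s)\le(2C_0)^d\big(\rho s^dq(s)\big)^{-1/2}.
\end{equation}
By \eqref{EqOne} and \eqref{EqLam}, we can fix $C_0$ so that $R(s)\ge s$ and $M(s)\ge16$ for all these $s$. With \eqref{EqM}, Inequality \eqref{EqWhit} becomes
\begin{equation}\label{EqWhit2}
\sum_{Q\in\cW}\ell_Q^d\Big(\frac{\omega_Q}{M(\ell_Q)}\Big)^2\lesssim s_1^d .
\end{equation}
Also, $s/M(s)\asymp\rho^{1/2}s^{1+d/2}q(s)^{1/2}$, and $s^{1+d/2}q(s)^{1/2}$ is regularly varying with index $1-d<0$. Splitting the following sum at $s=\ell_Q$, we get
\[
\sum_{s_0\le s\le s_1}s\Big(\frac{\omega_Q}{M(s)}\wedge1\Big)\lesssim\ell_Q\Big(1+\frac{\omega_Q}{M(\ell_Q)}\Big).
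\]
For each $s$ with $R(s)\le s_1$, apply \eqref{EqIso} with $R=R(s)$ and multiply by $s$. Since $s/R(s)\asymp\lambda(s)/H$, summing gives
\[
\frac{s_1^d}H\sum_{s\,:\,R(s)\le s_1}\lambda(s)\lesssim\sum_{Q\in\cW}\ell_Q^d\Big(1+\frac{\omega_Q}{M(\ell_Q)}\Big)\lesssim s_1^d .
\]
The last step uses $\sum_Q\ell_Q^d=s_1^d$, Cauchy--Schwarz and \eqref{EqWhit2}. Each remaining scale has $R(s)>s_1$, so $\lambda(s)<2Hs/s_1$, and these terms sum to at most $4H$. This proves \eqref{EqGroup}, and with it the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{ThmMain}}

By \eqref{EqRelMix}, it is enough to bound $\tau$ from above and $\trel$ from below.

\emph{Upper bounds.} Lemmas \ref{LemMix} and \ref{LemTwo} give $\tau\lesssim N^{2d}$ for every $q$. If $q$ is regularly varying, with any index $-(d+\alpha)$, they also give
\[
\tau\lesssim\sum_{k\le n^d}(kq(N))^{-1/2}\lesssim\Big(\frac{N^d}{q(N)}\Big)^{1/2}=\frac{N^{2d}}{\lambda(N)^d}.
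\]
For such $q$ we also have $\tau\lesssim N^{2d}\Lambda(N)^{-2d/3}$. When $\alpha>2d$ this holds because $\Lambda$ is bounded. When $\alpha=2d$ it follows from Lemmas \ref{LemMix} and \ref{LemPack}. When $\alpha<2d$ it follows from the last display, because $1\lesssim\Lambda(N)\lesssim\lambda(N)$. This proves the upper bounds in parts 1 and 2, including the statement $T(N)=o(N^{2d})$. For part 3, sum the planar bounds of Lemma \ref{LemTwo} over $k\le n^2$, with $\eta\asymp kn^{-2-\alpha}$.

\emph{Lower bounds.} If $\Lambda(\infty)<\infty$, then $q(r)\lesssim r^{-3d}$ by \eqref{EqLam}. Lemma \ref{LemLab} with $J=N^d$ gives a target with $\trel\gtrsim N^{2d}$ and $p(m)\lesssim N^{-d}$.

In part 2 we have $\int_0^\infty r^2q(r)\,dr<\infty$ and $w(cN)\lesssim q(N)$. Let $J$ be the integer part of
\[
\min\big\{(N^dq(N))^{-1/2},\ N^d\Lambda(N)^{-2d/3},\ N^d\big\}.
\]
Since $\alpha>0$ and $\Lambda(N)\lesssim N$, this is at least a positive power of $N$. Use Lemma \ref{LemLab} if $J\ge N/10$, and Lemma \ref{LemStraight} otherwise. In both cases each term in the resulting bound is at most $C/J$. Hence $\trel\gtrsim N^dJ$, which is the lower bound in \eqref{EqHeavy}.

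In part 3, Lemma \ref{LemStraight} gives
\[
\frac{N^2}{\trel}\lesssim
\begin{cases}
J^{-\alpha}+JN^{-\alpha}, & \alpha<1,\\
(\log J)/J+J/N, & \alpha=1.
\end{cases}
\]
Taking $J=\lceil N^{\alpha/(1+\alpha)}\rceil$ in the first case and $J=\lceil(N\log N)^{1/2}\rceil$ in the second gives the stated orders. All of the targets used are $\kappa$-regular. \qed

\begin{thebibliography}{99}

\bibitem{AN} Alber, J. and Niedermeier, R. (2000). On multidimensional curves with Hilbert property. \emph{Theory of Computing Systems}, 33:295--312.

\bibitem{ALPW} Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{The Annals of Applied Probability}, 34(4). arXiv:2211.08959.

\bibitem{BGT} Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

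\bibitem{Butz} Butz, A. R. (1969). Convergence with Hilbert's space filling curve. \emph{Journal of Computer and System Sciences}, 3:128--146.

\bibitem{CFG} Caputo, P., Faggionato, A., and Gaudilli\`ere, A. (2008). Recurrence and transience for long-range reversible random walks on a random point process. arXiv:0811.4623.

\bibitem{DSC} Diaconis, P. and Saloff-Coste, L. (1998). What do we know about the Metropolis algorithm? \emph{Journal of Computer and System Sciences}, 57:20--36.

\bibitem{HS} Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. \emph{Communications in Mathematical Physics}, 115:553--569.

\bibitem{HGD} Horn, J., Goldberg, D. E., and Deb, K. (1994). Long path problems. In \emph{Parallel Problem Solving from Nature III}, pages 149--158. Springer.

\bibitem{JR} Jarner, S. F. and Roberts, G. O. (2007). Convergence of heavy-tailed Monte Carlo Markov chain algorithms. \emph{Scandinavian Journal of Statistics}, 34(4):781--815.

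\bibitem{JS} Johndrow, J. E. and Smith, A. (2018). Fast mixing of Metropolis-Hastings with unimodal targets. arXiv:1806.07047.

\bibitem{LPW} Levin, D. A., Peres, Y., and Wilmer, E. L. (2009). \emph{Markov Chains and Mixing Times}. American Mathematical Society.

\bibitem{LT} Liu, S. and Tong, X. T. (2026). Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.

\bibitem{MD} Mitchison, G. and Durbin, R. (1986). Optimal numberings of an $N\times N$ array. \emph{SIAM Journal on Algebraic and Discrete Methods}, 7:571--582.

\bibitem{MSC} Murugan, M. and Saloff-Coste, L. (2014). Anomalous threshold behavior of long range random walks. arXiv:1411.2707.

\bibitem{Num} Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 43:309--318.

\bibitem{Osg} Osgood, W. F. (1903). A Jordan curve of positive area. \emph{Transactions of the American Mathematical Society}, 4:107--112.

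\bibitem{SCU} Saloff-Coste, L. and Uluatam, S. (2022). Multidimensional examples of the Metropolis algorithm. arXiv:2201.13255.

\bibitem{Whi} Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. \emph{Transactions of the American Mathematical Society}, 36:63--89.

\end{thebibliography}

\end{document}
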